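# Exact Approximability of the Regularized Linear Quadratic Regulator

Claude

*Autonomous unpublished manuscript*

## Abstract

The regularized linear quadratic regulator (LQR) adds a convex penalty on the feedback gain to obtain a sparse, low-rank or otherwise structured policy. Proximal gradient methods for this problem seek a stationary point, with no bound on its suboptimality. In this paper, we determine the best approximation ratio achievable in polynomial time. The benchmark is the best policy whose accumulated state covariance is at most $\tau$ times the initial covariance. For $1<\tau<4$, the optimal ratio is
$$\frac{1}{2\sqrt\tau-\tau}.$$
One convex program attains it for every convex regularizer, in every dimension, without an initial stabilizing policy. Any smaller ratio is NP-hard for diagonal gains, and NP-hard under randomized reductions for the plain lasso penalty. For $\tau\ge4$, the same hardness holds for every constant ratio. For $\tau>4$, even finding a stabilizing gain within given entrywise bounds is NP-hard. We also find the optimal ratio when the covariance is known to lie between any two multiples of the initial covariance.

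## 1 Introduction

Policy optimization for LQR is non-convex, yet gradient methods solve it globally (Fazel et al., 2018). Their rates depend polynomially on how much the optimal closed loop amplifies the initial covariance. This amplification is the linear analogue of the distribution mismatch coefficient in reinforcement learning (Agarwal et al., 2021).

Park et al. (2020) added a convex regularizer to the discrete time LQR cost and proposed Structured Policy Iteration (S-PI), a proximal gradient method. Their guarantee concerns convergence to a stationary point, and they asked whether that point is unique. It need not be (Appendix A). This leaves the question behind theirs: how close to the best structured policy can an efficient algorithm get?

In this work, we answer that question exactly in terms of the mismatch coefficient. Without a regularizer, the coefficient affects only the running time. With one, it determines the achievable cost.

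**Summary of contributions.**

- We show that one convex program approximates regularized LQR within the factor $1/(2\sqrt\tau-\tau)$ when the mismatch is at most $\tau<4$. A more general bound covers slow closed loops, given a rough guess of their covariance (in Section 2).
- We prove that this factor is optimal for every such $\tau$, both for decentralized gains and for the unweighted lasso penalty (in Section 3).
- We prove that stabilization under entrywise bounds on the gain is solvable in polynomial time for $\tau<4$ and is NP-hard for $\tau>4$ (in Section 3.3).

### 1.1 Preliminary and background

**Notations.** We write $\|\cdot\|$, $\|\cdot\|_F$, $\|\cdot\|_*$ and $\|\cdot\|_1$ for the operator (or Euclidean), Frobenius, nuclear and entrywise $\ell_1$ norms. Orthogonality of matrices refers to $\langle X,Y\rangle=\operatorname{Tr}(X^TY)$. For $s\in\mathbf R^N$, let $|s|_q=(\frac1N\sum_i|s_i|^q)^{1/q}$. A rectangular matrix $K$ is diagonal if $K_{ij}=0$ for $i\ne j$. The symbol $\mathrm{poly}(d)$ denotes a polynomial bound that depends only on constants fixed beforehand.

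#### 1.1.1 Background on LQR

Consider $x_{t+1}=Ax_t+Bu_t$ with $u_t=Kx_t$ and $\mathbf E\,x_0x_0^T=\Sigma_0\succ0$. The cost is
$$f(K)=\mathbf E\sum_{t\ge0}\left(x_t^TQx_t+u_t^TRu_t\right),\qquad Q\succeq0,\quad R\succ0 .$$
A policy $K$ is stable if $M=A+BK$ has spectral radius below one. Otherwise we set $f(K)=\infty$. The accumulated covariance of a stable policy solves
$$\Sigma(K)=\Sigma_0+M\Sigma(K)M^T .$$
For stable $K$, the cost has the form
$$f(K)=f_0+\operatorname{Tr}\big(\Psi(K)\Sigma(K)\Psi(K)^T\big),\qquad \Psi\text{ affine},\tag{1}$$
in two standard ways.

- The *total form* has $f_0=0$, and $\Psi(K)$ stacks $Q^{1/2}$ and $R^{1/2}K$.
- The *excess form* has $f_0=f(K^{\rm lqr})$ and $\Psi(K)=(R+B^TPB)^{1/2}(K-K^{\rm lqr})$. It applies when the Riccati equation has a stabilizing solution $P$, with gain $K^{\rm lqr}$.

#### 1.1.2 Results used in the reductions

**Label Cover.** An instance is a bipartite graph on $\mathcal V\cup\mathcal U$, regular on each side, with a map $\pi_e:[\ell]\to[\ell]$ for each edge $e=(v,u)$. A labeling satisfies $e$ if $\pi_e$ sends the label of $v$ to the label of $u$. For every $\epsilon>0$ there is an $\ell$ for which it is NP-hard to distinguish fully satisfiable instances from those where every labeling satisfies at most an $\epsilon$ fraction of the edges (Arora et al., 1998; Raz, 1998; Feige, 1998).

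**Hanson–Wright inequality.** For a uniform random sign vector $\omega$ and an absolute constant $c>0$ (Rudelson & Vershynin, 2013),
$$\Pr\big(|\omega^TX\omega-\operatorname{Tr}X|>y\big)\le2\exp\big(-c\min\{y^2/\|X\|_F^2,\ y/\|X\|\}\big).$$

**Small sample spaces.** One can list, in polynomial time, $O(n^2)$ vectors in $\{\pm1\}^n$ such that a uniformly chosen one has unbiased, four-wise independent coordinates (Alon et al., 1986).

### 1.2 Related work

**Local methods for structured LQR.** Splitting and proximal methods for penalized gains appear in Lin et al. (2013), Gravell et al. (2019) and Park et al. (2020). They do not bound the ratio to the best achievable regularized cost.

**Convex designs.** Fazelnia et al. (2017) study semidefinite relaxations of distributed control. Feng et al. (2024) use a convex restriction with a diagonal Lyapunov matrix. Dvijotham et al. (2013) allow arbitrary convex constraints over a finite horizon and prove multiplicative bounds, which depend on singular values of the computed closed loop.

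The matrix inequality we use is classical. Up to a change of variables, it is the extended Lyapunov inequality of de Oliveira et al. (1999; 2002) with its slack matrix frozen. Similar linearizations underlie sequential convex programming (Fardad & Jovanović, 2014). To our knowledge, the a priori approximation ratio and its optimality among all polynomial-time algorithms are new.

**Hardness of feedback design.** Blondel & Tsitsiklis (1997) proved that stabilization with entrywise bounds on the gain is NP-hard. Unconstrained static output feedback was recently shown to be NP-hard as well (Löfberg, 2026; Ahmadi et al., 2026; Barkai & Shames, 2026; Liu, 2026). These results do not identify a level of covariance amplification at which hardness begins, or an optimal ratio below it.

Our encoding of Label Cover in a subspace follows work on geometric inapproximability (Guruswami et al., 2016; Briët et al., 2017). Small blocks that force a variable away from zero also occur in Ahmadi et al. (2026). Our lasso reduction is inspired by the random polytopes of Gluskin (1981) and Szarek (1983), which admit few well-bounded linear maps.

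## 2 Structured Policies with a Global Guarantee

### 2.1 Problem statement: regularized LQR with bounded mismatch

For $\lambda>0$ and a convex regularizer $r$ with values in $[0,\infty]$, the problem is
$$\text{minimize}\quad F(K)=f(K)+\lambda r(K).$$

**Regularizer.** For statements about running time, we call $r$ *standard* if it is the sum of two terms. The first is zero or a penalty of Park et al. (2020): the lasso, group lasso, nuclear norm or squared Frobenius norm of $K-K^{\rm ref}$. The second is the indicator of a box $\{K:K_{ij}\in I_{ij}\}$. The closed intervals $I_{ij}$ may be unbounded or single points, so sparsity patterns are included. All data are rational.

**Benchmark policies.** For constants $1\le a<b$, define
$$\mathcal K(a,b)=\{K\text{ stable}:\ a\Sigma_0\preceq\Sigma(K)\preceq b\Sigma_0\}.$$
This condition does not depend on the choice of state coordinates. Since $\Sigma(K)\succeq\Sigma_0$ always holds, $\mathcal K(1,\tau)$ consists of the policies whose *mismatch coefficient* $\|\Sigma_0^{-1/2}\Sigma(K)\Sigma_0^{-1/2}\|$ is at most $\tau$.

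An *$\alpha$-approximation for $\mathcal K(a,b)$* receives an instance and a target $\Phi>0$. Whenever some $K\in\mathcal K(a,b)$ has $F(K)\le\Phi$, it must return a policy $\hat K$ with $F(\hat K)\le\alpha\Phi$. The output need not lie in $\mathcal K(a,b)$. We will show that the optimal ratio is
$$\alpha^\star(a,b)=\begin{cases}\dfrac1{1-(\sqrt b-\sqrt a)^2},&\sqrt b-\sqrt a<1,\\[2mm] \infty,&\text{otherwise.}\end{cases}$$

**Non-convexity.** The role of $\tau=4$ is visible with two states. For $\Sigma_0=I$, both closed loops
$$\begin{pmatrix}1&\mp1/\sqrt2\\ \pm1/\sqrt2&-1/2\end{pmatrix}$$
have covariance eigenvalues $1$ and $4$. Their midpoint is unstable.

### 2.2 A convex policy improvement step

Fix a symmetric matrix $G$, viewed as a guess of the covariance, and a radius $0\le\delta<1$. With either form of (1), consider
$$\begin{aligned}\underset{K,\ Y\succ0}{\text{minimize}}\quad&V(K,Y)=f_0+\frac{\operatorname{Tr}\big(\Psi(K)Y^{-1}\Psi(K)^T\big)}{1-\delta^2}+\lambda r(K)\\ \text{subject to}\quad&\begin{pmatrix}2G-GYG-(1-\delta^2)\Sigma_0&A+BK\\(A+BK)^T&Y\end{pmatrix}\succeq0 .\end{aligned}\tag{2}$$
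This program is jointly convex in $(K,Y)$, and it has a semidefinite representation for standard regularizers. The gain is itself a variable, so its structure is preserved.

> **Algorithm 1: Convex policy improvement**
>
> 1. **Covariance guess.** Set $G=\sqrt{ab}\,\Sigma_0$ and $\delta=\sqrt b-\sqrt a<1$. Alternatively, given a stable policy $K^0$, set $G=\Sigma(K^0)$ and choose $\delta<1$.
> 2. **Policy improvement.** Solve (2) and return its gain $\hat K$.

The second choice of $G$ can be applied to the output of S-PI.

### 2.3 Approximation analysis

Program (2) competes with every policy in
$$\mathcal K_\delta(G)=\{K\text{ stable}:\ (\Sigma(K)-G)\Sigma(K)^{-1}(\Sigma(K)-G)\preceq\delta^2\Sigma_0\}.$$
First, every feasible point certifies its own cost.

**Lemma 1.** *If $(K,Y)$ is feasible for (2), then $K$ is stable and $\Sigma(K)\preceq Y^{-1}/(1-\delta^2)$.*

Next, every benchmark policy is feasible.

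**Lemma 2.** *If $K\in\mathcal K_\delta(G)$, then $(K,\Sigma(K)^{-1})$ is feasible for (2). Moreover, $\mathcal K(a,b)\subseteq\mathcal K_{\sqrt b-\sqrt a}(\sqrt{ab}\,\Sigma_0)$.*

Together these give the global guarantee.

**Theorem 1.** *Let $r$ be any nonnegative convex regularizer. Let $(\hat K,\hat Y)$ be feasible for (2) and within $\epsilon$ of its infimum. Then $\hat K$ is stable, and every $K\in\mathcal K_\delta(G)$ satisfies*
$$F(\hat K)\le f_0+\frac{f(K)-f_0}{1-\delta^2}+\lambda r(K)+\epsilon .$$

The penalty is not inflated. In the excess form, the factor multiplies only the cost above that of unstructured LQR.

**Corollary 1.** *For standard regularizers and every $\alpha>\alpha^\star(a,b)$, there is a polynomial-time $\alpha$-approximation for $\mathcal K(a,b)$.*

## 3 A Matching Lower Bound

We first prove hardness when the gain lies in an arbitrary linear subspace. We then simulate that subspace by a diagonal pattern, or by the lasso penalty alone.

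### 3.1 Gains in a linear subspace

The combinatorial difficulty is to find a sign vector in a subspace.

**Lemma 3.** *For every $\gamma>0$ there is a $q_0$ such that, given a rational subspace $L\subseteq\mathbf R^N$, it is NP-hard to distinguish:*

- *(Yes) $L$ contains a vector in $\{\pm1\}^N$.*
- *(No) $|s|_2^2\le\gamma|s|_q^2$ for all $s\in L$ and all $q\ge q_0$.*

To each coordinate we attach a two-state system that is cheap at $\pm1$ and expensive at $0$. For a scalar $s$, write
$$D(s)=\begin{pmatrix}d_{11}&sd_{12}\\ sd_{21}&d_{22}\end{pmatrix},\qquad c(s)=(c_1,\ sc_2),\qquad \varphi_T(s)=\sum_{t=0}^{T-1}\|c(s)D(s)^t\|^2 .$$

**Lemma 4.** *Let $\alpha<\alpha^\star(a,b)$. There are rational coefficients, with $d_{12}d_{21}<0$ and $c_2\neq0$, such that:*

1. *$D(\pm1)$ is stable, and the eigenvalues of $\sum_tD(\pm1)^t(D(\pm1)^t)^T$ lie in $(a,b)$.*
2. *$\varphi_\infty(\pm1)<1$ and $\varphi_\infty(0)>\alpha$.*
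3. *If $\sqrt b-\sqrt a>1$, then $d_{11}>1$.*

A *core* is an LQR instance $(\bar A,\bar B,\bar Q,\bar R)$ with initial covariance $I$. For a gain $Z$, let $\bar\Sigma(Z)$ be its covariance, $J(Z)$ its cost, and $J_T(Z)$ its cost over the first $T$ steps.

**Proposition 1.** *Let $1\le\alpha<\alpha^\star(a,b)$. There are constants $T,c_0$ and $[a_0,b_0]\subset(a,b)$ for which the following problem is NP-hard. The input is a rational subspace $\mathcal S$ of gains and a rational core. The core has both dimensions at most $d$, matrices of norm at most $c_0$, and $\bar Q,\bar R\succeq I/(c_0d)$. One must distinguish:*

- *(Yes) Some stable $Z\in\mathcal S$ has $\|Z\|\le c_0$, $a_0I\preceq\bar\Sigma(Z)\preceq b_0I$ and $J(Z)\le1-1/c_0$.*
- *(No) $J_T(Z)\ge\alpha$ for all $Z\in\mathcal S$.*

### 3.2 From subspaces to sparsity

A *wiring* consists of three matrices. The matrix $C$ lists the signals a controller may read, $E$ combines its outputs into a core input, and $W$ lists combinations of outputs that should vanish.

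Fix a rational $\theta\in(0,1)$ with $1/(1-\theta^2)\in(a,b)$. Given a core, a wiring and $\eta\in(0,1)$, add one auxiliary state $w_i$ for each row of $C$, and define
$$z^+=\bar Az+\bar BEu,\qquad w^+=\theta w .$$
The initial covariance of $(z,w)$ is $I$, and the stage cost is
$$z^T\bar Qz+(Eu)^T\bar R(Eu)+\eta^{-1}\|Wu\|^2+\eta\big(\|u\|^2+\|w\|^2\big).$$
We present this system in the coordinates $x=(Cz+\eta w,\ \eta z)$. This change of coordinates is invertible, so the result is an ordinary state feedback LQR instance. For a policy $K=[K_1\ K_2]$, put
$$\tilde K=K_1C+\eta K_2,\qquad Z=E\tilde K .$$

**Lemma 5.** *The policy $K$ is stable if and only if $Z$ stabilizes the core, and for every $T$,*
$$f(K)\ge J_T(Z)+\eta^{-1}\|W\tilde K\|_F^2 .$$
*Suppose also that $K_2=0$, $WK_1C=0$, and $Z$ is stable with $a_0I\preceq\bar\Sigma(Z)\preceq b_0I$, where $[a_0,b_0]\subset(a,b)$ is fixed. Then $K\in\mathcal K(a,b)$ and $f(K)\le J(Z)+\epsilon$, provided $1/\eta$ exceeds a fixed polynomial in $1/\epsilon$, the dimensions, and the norms of the core, the wiring and $K_1$.*

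The lasso forbids no entry of $K$, so every controller output may read every signal. To handle this, we take $k$ copies of the core and wire them randomly. Let $\mathcal S_k=\{Z\otimes I_k:Z\in\mathcal S\}$. For each of the at most $d^2$ matrix units, let $S_l$ be its orthogonal projection onto $\mathcal S$, tensored with $I_k$. Then $S_l\in\mathcal S_k$ and $\|S_l\|\le1$.

**Lemma 6.** *Let $k\ge d^8$ exceed an absolute constant, and let $m=k^7$. Let $\Omega$ have $m$ independent uniform sign rows $\omega_i^T$, each of length $k$ times the input dimension of the core. With probability at least $2/3$, both of the following hold.*

1. *$\|\Omega^T\Omega/m-I\|_F\le1/k$.*
2. *For every $U\perp\mathcal S_k$ with $\|U\|\le1$, all but at most $3k^3$ indices $i$ satisfy*
$$\max_{j,l}|\omega_i^TUS_l^T\omega_j|\le2k^{3/4}.$$

The second property will force every policy of moderate $\ell_1$ norm to act like an element of $\mathcal S_k$, up to an error of small norm and an error of small rank.

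### 3.3 Hardness analysis

We can now show that Corollary 1 cannot be improved.

**Theorem 2.** *Fix $1\le a<b$ and $1\le\alpha<\alpha^\star(a,b)$. Consider the problem of distinguishing:*

- *(Yes) Some $K\in\mathcal K(a,b)$ has $F(K)\le1$.*
- *(No) Every policy $K$ has $F(K)>\alpha$.*

*This problem is NP-hard when $r$ is the indicator of the diagonal matrices. It is NP-hard under randomized polynomial-time reductions when $r(K)=\|K\|_1$.*

For these regularizers, $F$ can be evaluated exactly at a rational policy in polynomial time. A polynomial-time $\alpha$-approximation would therefore imply $\mathrm P=\mathrm{NP}$ in the first case and $\mathrm{NP}\subseteq\mathrm{BPP}$ in the second. The lasso is also a special case of the group lasso.

Beyond the threshold, stability itself is hard to achieve.

**Theorem 3.** *Fix $1\le a<b$ with $\sqrt b-\sqrt a>1$. It is NP-hard to distinguish:*

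- *(Yes) Some diagonal $K$ with entries in $[-1,1]$ belongs to $\mathcal K(a,b)$.*
- *(No) No diagonal $K$ with entries in $[-1,1]$ is stable.*

Taking $(a,b)=(1,\tau)$ gives the classification announced in the abstract.

**Corollary 2.** *Let the benchmark be the policies of mismatch at most $\tau>1$.*

1. *For $\tau<4$, every ratio above $1/(2\sqrt\tau-\tau)$ is achievable in polynomial time for standard regularizers. Every smaller ratio is hard in the sense of Theorem 2.*
2. *For $\tau\ge4$, every constant ratio is hard in that sense.*
3. *Given a bounded box promised to contain a benchmark policy, finding a stable policy in the box takes polynomial time for $\tau<4$ and is NP-hard for $\tau>4$.*

In part 3, the bound on the box supplies a valid target $\Phi$. As examples of part 1, the optimal ratio is about $1.207$ at $\tau=2$ and $2.155$ at $\tau=3$.

## 4 Conclusion and Discussion

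We determined the polynomial-time approximation ratio of regularized LQR as a function of the benchmark's covariance. The relevant quantity is the width $\delta$ of an interval containing the closed-loop standard deviations, measured in units of $\Sigma_0$. For $\delta<1$, one convex program achieves $1/(1-\delta^2)$, and doing better is hard. For $\delta>1$, stabilization within a box is already NP-hard.

The lower bounds have three limitations. They compare with the best policy in $\mathcal K(a,b)$, and we do not claim that the global minimizer of a hard instance lies in this class. The matrices $\Sigma_0$ and $R$ in those instances have condition numbers that grow with the dimension. The lasso reduction is randomized.

Theorem 1 also covers the nuclear norm and the squared proximity penalty. Whether either of these, used alone, admits a better ratio remains open.

## A Discussion on Multiple Stationary Points

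Take $r(K)=\|K\|_1$, $\lambda=2$, and
$$A=\operatorname{diag}(\tfrac12,0),\qquad B=\Sigma_0=\operatorname{diag}(1,\epsilon^{-2}),\qquad Q=\operatorname{diag}(1,\epsilon^3),\qquad R=\epsilon I .$$
Every stable diagonal policy satisfies
$$F(K)\ge\frac1{1-(\frac12+K_{11})^2}+2|K_{11}|\ge\frac43,$$
because the first term is convex with slope $16/9<2$ at $K_{11}=0$.

Now take $K_{12}=-\epsilon/10$, $K_{21}=\epsilon$ and zero diagonal. The Lyapunov equation gives $F(K)=1111/864+O(\epsilon)$, which is below $4/3$ for small $\epsilon$.

Since $Q,R,\Sigma_0\succ0$, a minimizer exists, and it is not diagonal. Negating both off-diagonal entries preserves $F$. Hence there are at least two global minimizers, and both are stationary.

## B Proof for the Approximation Analysis

Both lemmas use the following identity, valid for $Y\succ0$:
$$Y^{-1}-(2G-GYG)=(Y^{-1}-G)\,Y\,(Y^{-1}-G)\succeq0 .\tag{3}$$
With $M=A+BK$, a Schur complement turns the constraint of (2) into
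$$2G-GYG\succeq MY^{-1}M^T+(1-\delta^2)\Sigma_0 .\tag{4}$$

**Proof of Lemma 1.** By (3) and (4),
$$Y^{-1}\succeq MY^{-1}M^T+(1-\delta^2)\Sigma_0 .$$
This strict Lyapunov inequality gives stability. Iterating it gives $Y^{-1}\succeq(1-\delta^2)\Sigma(K)$. ∎

**Proof of Lemma 2.** Put $\Sigma=\Sigma(K)$ and $Y=\Sigma^{-1}$. By (3),
$$2G-GYG\succeq\Sigma-\delta^2\Sigma_0=M\Sigma M^T+(1-\delta^2)\Sigma_0,$$
which is (4).

For the inclusion, choose coordinates with $\Sigma_0=I$ and let $g=\sqrt{ab}$. On $[a,b]$, the function $\sqrt\sigma-g/\sqrt\sigma$ increases from $\sqrt a-\sqrt b$ to $\sqrt b-\sqrt a$. Thus every eigenvalue $\sigma$ of $\Sigma$ satisfies $(\sigma-g)^2/\sigma\le(\sqrt b-\sqrt a)^2$. ∎

**Proof of Theorem 1.** Lemma 1 and (1) give $F(\hat K)\le V(\hat K,\hat Y)$. By Lemma 2, this is at most $V(K,\Sigma(K)^{-1})+\epsilon$, which is the stated bound. ∎

**Proof of Corollary 1.** Choose a rational $\kappa$ strictly between $1/\alpha$ and $1/\alpha^\star(a,b)$. Choose a rational $g$ near $\sqrt{ab}$ such that $(\sigma-g)^2/\sigma\le1-\kappa-\kappa'$ on $[a,b]$, for some constant $\kappa'>0$. Use the total form of (2), with $G=g\Sigma_0$ and $1-\delta^2=\kappa$.

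Let $K$ be a promised policy and $Y=\Sigma(K)^{-1}$. This pair satisfies (4) with slack $\kappa'\Sigma_0$, and its value is at most $\Phi/\kappa<\alpha\Phi$. It also satisfies
$$\|K\|_F^2\le\frac{\Phi}{\sigma_{\min}(R)\sigma_{\min}(\Sigma_0)},\qquad \frac1b\Sigma_0^{-1}\preceq Y\preceq\Sigma_0^{-1}.$$

Impose rational versions of these bounds, relaxed by a factor of at least two, and eliminate the entries fixed by the box. Let $n_{\rm in}$ be the input length. The resulting region has radius at most $2^{\mathrm{poly}(n_{\rm in})}$. On it, the objective and constraint are $2^{\mathrm{poly}(n_{\rm in})}$-Lipschitz and have polynomial-time weak separation oracles.

The points that retain half of both slacks therefore contain a ball of radius $2^{-\mathrm{poly}(n_{\rm in})}$. The ellipsoid method (Grötschel et al., 1988) finds a rational feasible point of value at most $\alpha\Phi$ in polynomial time, with the remaining slack absorbing rounding errors. Lemma 1 completes the proof. ∎

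## C Proof for the Hardness Analysis

### C.1 Hard subspaces and the two-state system

**Proof of Lemma 3.** Start from Label Cover with soundness $\epsilon=(\gamma/8)^2$. Assign a vector $\mu_w\in\mathbf R^\ell$ to each vertex $w$, subject to
$$\mu_u(j)=\sum_{i:\,\pi_e(i)=j}\mu_v(i)\qquad\text{for every edge }e=(v,u)\text{ and every }j .$$
Let $L$ consist of the vectors with coordinates $\langle\mu_w,\chi\rangle$, for all $w$ and all $\chi\in\{\pm1\}^\ell$. Repeat coordinates, uniformly on each side, so that those from $\mathcal V$ form a fixed positive rational fraction $\beta\le\min\{\gamma/8,1/2\}$.

A labeling that satisfies every edge gives a sign vector in $L$: take $\mu_w$ to be the indicator of the label of $w$.

In the No case, let $q\ge q_0=\max\{4,\ell+\log_2(1/\beta)\}$, and let $s\in L$ have $|s|_q=1$. For each $v$, some $\chi$ gives $\langle\mu_v,\chi\rangle=\|\mu_v\|_1$. Therefore
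$$\mathbf E_v\|\mu_v\|_1^q\le2^\ell/\beta\le2^q .$$
In particular, $\mathbf E_v\|\mu_v\|_1^4\le16$ and $\mathbf E_v\|\mu_v\|_1^2\le4$.

Label the vertices independently, giving $w$ the label $i$ with probability $|\mu_w(i)|/\|\mu_w\|_1$. Use any label if $\mu_w=0$. Let $p_e$ be the probability that $e=(v,u)$ is satisfied, so that $\mathbf E_e\,p_e\le\epsilon$. The edge constraint and the triangle inequality give
$$\|\mu_u\|^2\le p_e\|\mu_u\|_1\|\mu_v\|_1\le p_e\|\mu_v\|_1^2 .$$
By regularity and Cauchy–Schwarz, $\mathbf E_u\|\mu_u\|^2\le4\sqrt\epsilon$. Since $\mathbf E_\chi\langle\mu_w,\chi\rangle^2=\|\mu_w\|^2$, we conclude that $|s|_2^2\le4\sqrt\epsilon+4\beta\le\gamma$. ∎

**Proof of Lemma 4.** Choose $a<a'<b'<b$ with $\alpha^\star(a',b')>\alpha$. Put $g=\sqrt{a'b'}$ and $\delta=\sqrt{b'}-\sqrt{a'}$. If $\sqrt b-\sqrt a>1$, arrange also that $\delta>1$. Define
$$X=\begin{pmatrix}\sqrt g&\delta\\0&\sqrt g\end{pmatrix},\qquad \Gamma=XX^T=\begin{pmatrix}g+\delta^2&\delta\sqrt g\\ \delta\sqrt g&g\end{pmatrix}.$$
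The matrix $\Gamma$ has trace $a'+b'$ and determinant $a'b'$, so its eigenvalues are $a'$ and $b'$.

Let $H$ be the lower triangular Cholesky factor of $\Gamma-I\succ0$, and set $D(1)=HX^{-1}$. Then $D(1)\Gamma D(1)^T=\Gamma-I$. Thus $D(1)$ is stable with covariance $\Gamma$.

Let $c(1)=(1/\sqrt g,\,-\delta/g)$ be the first row of $X^{-1}$. Then $\varphi_\infty(1)=c(1)\Gamma c(1)^T=1$. Since $H_{11}^2=g+\delta^2-1$ and $H_{21}>0$, we have
$$d_{11}>0,\qquad d_{12}<0<d_{21},\qquad 1-d_{11}^2=\frac{1-\delta^2}{g}.$$
Consequently $\varphi_\infty(0)=g^{-1}\sum_td_{11}^{2t}=\alpha^\star(a',b')$, and $d_{11}>1$ if $\delta>1$.

Conjugation by $\operatorname{diag}(1,-1)$ exchanges $s$ and $-s$. This handles $D(-1)$ and shows that each $\varphi_T$ is even. Finally, shrink $c$ slightly. All required conditions are then open, so the coefficients can be made rational. ∎

We use the No case of Lemma 3 through the following estimate.

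**Lemma 7.** *Let $q\ge2$ be even and $\Delta\ge\max\{1,\psi_0\}$. Suppose that $\psi(s)\ge\psi_0-\Delta s^2$ for all real $s$, and that $\psi(s)\ge(s/\Delta)^q$ for $|s|\ge\Delta$. If $s\in\mathbf R^N$ satisfies $|s|_2^2\le\gamma|s|_q^2$ and $2\gamma\Delta^3\le1$, then*
$$\frac1N\sum_i\psi(s_i)\ge\psi_0-2\gamma\Delta^3 .$$

*Proof.* For every scalar $s$,
$$\psi(s)\ge\psi_0-2\Delta s^2+(s/\Delta)^q .$$
For $|s|\le\Delta$ this follows from the first hypothesis, and otherwise from the second. With $y=|s|_q/\Delta$, the average is therefore at least $\psi_0-2\gamma\Delta^3y^2+y^q$. The claim follows by considering $y\le1$ and $y\ge1$. ∎

**Proof of Proposition 1.** Take the system of Lemma 4. Fix $T_0$ with $\psi_0=\varphi_{T_0}(0)>\alpha$, and fix $\alpha_1\in(\alpha,\psi_0)$.

The function $\varphi_{T_0}$ is a nonnegative even polynomial. For a large constant $\Delta$, it is therefore at least $\psi_0-\Delta s^2$ everywhere. Since $d_{12}d_{21}c_2\ne0$, we may enlarge $\Delta$ so that
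$$\sigma_{\min}(D(s))\ge|s|/\Delta\quad\text{and}\quad\|c(s)\|\ge|s|/\Delta\qquad\text{for }|s|\ge\Delta .$$

Choose $\gamma$ with $2\gamma\Delta^3\le\min\{1,\psi_0-\alpha_1\}$. Take $L$ and an even $q\ge q_0$ from Lemma 3, and let $T=\max\{T_0,q/2,2\}$. For $|s|\ge\Delta$, the term $t=q/2-1$ of $\varphi_T(s)$ is at least $(s/\Delta)^q$. In the No case, Lemma 7 gives
$$\frac1N\sum_i\varphi_T(s_i)\ge\alpha_1\qquad\text{for all }s\in L.\tag{5}$$

The core has states $z_1,\dots,z_N\in\mathbf R^2$ and $h\in\mathbf R$. Its inputs are $v_1,\dots,v_N\in\mathbf R^2$ and $o_1,\dots,o_N,e\in\mathbf R$, so $d=3N+1$. For rational constants $\epsilon$ and $\Lambda$ chosen below, its dynamics are
$$z_i^+=v_i,\qquad h^+=(\theta+\Lambda)h-\Lambda e .$$
Its stage cost is $\frac1N\sum_io_i^2+\epsilon h^2$, plus $\epsilon/N$ times the squared norms of the whole state and the whole input.

The subspace $\mathcal S$ consists of the gains
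$$v_i=\begin{pmatrix}s_0d_{11}&s_id_{12}\\ s_id_{21}&s_0d_{22}\end{pmatrix}z_i,\qquad o_i=(s_0c_1,\ s_ic_2)z_i,\qquad e=s_0h,$$
with $s_0\in\mathbf R$ and $s\in L$.

*Yes case.* Take $s_0=1$ and a sign vector $s\in L$. The closed loop has diagonal blocks $D(\pm1)$ and $\theta$, so its covariance eigenvalues lie in a fixed interval $[a_0,b_0]\subset(a,b)$. Its cost is $\varphi_\infty(1)+O(\epsilon)$, uniformly in $N$ and $\Lambda$. Fix $\epsilon$ so that this is below one by a constant margin.

*No case.* The state $h$ contributes at least $\epsilon(\theta+\Lambda(1-s_0))^2$ to $J_T$. Hence $J_T(Z)<\alpha$ would imply
$$|1-s_0|\le\big(1+\sqrt{\alpha/\epsilon}\big)/\Lambda .$$
Fix $\Lambda$ so that this forces $s_0>0$ and $s_0^{2T}\ge\alpha/\alpha_1$. Applying (5) to $s/s_0$ then gives the contradiction
$$J_T(Z)\ge\min\{1,s_0^{2T}\}\cdot\frac1N\sum_i\varphi_T(s_i/s_0)\ge\alpha .$$
All the stated norm bounds hold for a large constant $c_0$. ∎

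### C.2 Wirings

**Proof of Lemma 5.** We have $u=\tilde Kz+\eta K_1w$. In the coordinates $(z,w)$, the closed loop is
$$\begin{pmatrix}\bar M&\eta\bar BEK_1\\0&\theta I\end{pmatrix},\qquad \bar M=\bar A+\bar BZ .$$
This proves the claim on stability.

Since $z_0$ and $w_0$ are uncorrelated, the cost is at least the cost from $(z_0,0)$. Along that trajectory, the first two cost terms contribute at least $J_T(Z)$. The third contributes $\eta^{-1}\|W\tilde K\|_F^2$ at time zero.

Under the additional assumptions,
$$\bar M\bar\Sigma\bar M^T=\bar\Sigma-I\preceq\rho^2\bar\Sigma,\qquad \rho=\sqrt{1-1/b}.$$
Thus $\|\bar M^t\|\le\sqrt b\,\rho^t$, and also $\theta\le\rho$. The off-diagonal block of the $t$-th closed-loop power has norm at most $\eta\sqrt b\,\|\bar BEK_1\|\,t\rho^{t-1}$.

Summing over $t$, the covariance differs from $\operatorname{diag}(\bar\Sigma(Z),I/(1-\theta^2))$ by at most $\eta$ times a polynomial in the listed quantities. Moreover, $Eu=Zz+\eta EK_1w$ and $\eta^{-1}\|Wu\|^2=\eta\|WK_1w\|^2$. So the cost differs from $J(Z)$ by an amount of the same form. Both conclusions follow for small $\eta$. ∎

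**Proof of Lemma 6.** We have $\mathbf E\|\Omega^T\Omega/m-I\|_F^2\le(dk)^2/m$. By Markov's inequality, property 1 fails with probability at most $d^2/k^3$.

For property 2, first fix $U$. Each $X=US_l^T$ satisfies
$$\operatorname{Tr}X=0,\qquad \|X\|\le1,\qquad \|X\|_F^2\le dk\le k^{9/8}.$$
Use Hanson–Wright when $j=i$, and Hoeffding's inequality conditional on $\omega_j$ when $j\ne i$. In both cases, for an absolute $c>0$,
$$\Pr\big(|\omega_i^TX\omega_j|>k^{3/4}\big)\le2e^{-ck^{3/8}} .$$
Call $i$ *bad*, with witness $j$, if this event occurs for some $l$.

Suppose there are at least $3k^3$ bad indices, and choose one witness for each. Join each bad index to its witness when that witness is a different bad index. Every subgraph has at most as many edges as vertices, so this graph is three-colorable. Hence there is a set $\mathcal I$ of $k^3$ bad indices, each of which has its witness equal to itself or outside $\mathcal I$.

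Fix $\mathcal I$ and condition on the rows outside it. The events that $i\in\mathcal I$ has such a witness are then independent. Each has probability at most $\pi=2md^2e^{-ck^{3/8}}$. Summing over $\mathcal I$, the probability of $3k^3$ bad indices is at most $(m\pi)^{k^3}$.

The operator norm unit ball of $\mathcal S_k^\perp$ has a $1/(dk)$-net of size at most $(3dk)^{d^2k^2}\le e^{k^3}$. Replacing $U$ by its nearest net point changes each $\omega_i^TUS_l^T\omega_j$ by at most one. Property 2 therefore fails with probability at most $(em\pi)^{k^3}$, which tends to zero. ∎

### C.3 Proof of Theorem 2

Fix $\alpha_1\in(\alpha,\alpha^\star(a,b))$, and apply Proposition 1 with $\alpha_1$ in place of $\alpha$. Orthogonal projectors onto rational subspaces are rational and computable in polynomial time. In both reductions, $\eta$ is a sufficiently small inverse polynomial in $d$, chosen last.

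**Diagonal gains.** Here $z_j$ denotes the $j$-th scalar coordinate of the core state. For each entry $(i,j)$ of a core gain, introduce the following inputs:

- $u_{ij}$, whose row of $C$ reads $z_j$;
- $u'_{ij}$, whose row reads $z_1$;
- for $j\ge2$, an input $u''_{ij}$, whose row reads $z_j+z_1$.

Let $(Eu)_i=\sum_ju_{ij}$. Let $Wu$ list the quantities $u_{i1}-u'_{i1}$, the quantities $u_{ij}+u'_{ij}-u''_{ij}$ for $j\ge2$, and the projection of the matrix $(u'_{ij})$ onto $\mathcal S^\perp$.

A diagonal policy has $K_2=0$. Denote its entries by $Z_{ij},Z'_{ij},Z''_{ij}$. Its core gain $EK_1C$ is exactly $Z$.

In the Yes case, set all three arrays equal to the promised gain. Then $WK_1C=0$, and Lemma 5 gives $K\in\mathcal K(a,b)$ and $F(K)\le1$.

For any diagonal policy, direct expansion gives
$$\|WK_1C\|_F^2\ge\tfrac12\|Z-Z'\|_F^2+\operatorname{dist}_F(Z',\mathcal S)^2\ge\tfrac13\operatorname{dist}_F(Z,\mathcal S)^2 .$$
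Suppose $F(K)\le\alpha$. By Lemma 5 and the lower bound on $\bar R$,
$$J_T(Z)\le\alpha,\qquad \|Z\|_F^2\le\alpha c_0d,\qquad \operatorname{dist}_F(Z,\mathcal S)^2\le3\alpha\eta .$$
Since $T$ is constant, $J_T$ is $\mathrm{poly}(d)$-Lipschitz on this ball. For small $\eta$, the projection of $Z$ onto $\mathcal S$ therefore has $J_T<\alpha_1$. This is impossible in the No case.

**Lasso.** Let $k$ be a sufficiently large fixed power of $d$. Replace the core by its $k$-fold copy
$$\big(\bar A\otimes I_k,\ \bar B\otimes I_k,\ \bar Q\otimes I_k/k,\ \bar R\otimes I_k/k\big),$$
whose $T$-step cost we denote by $J_T^{(k)}$. A gain $Z_0\otimes I_k$ has the same cost and the same covariance eigenvalues as $Z_0$.

Draw $\Omega$ as in Lemma 6. If property 1 fails, output a fixed Yes instance. Otherwise let $C$ stack the matrices $\Omega S_l$, and set
$$E=(\Omega^T\Omega)^{-1}\Omega^T,\qquad W=I-\Omega E,\qquad \lambda=\frac1{2c_0^2d^2m}.$$

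*Yes case.* Let $\zeta_l$ be the entries of the promised gain $Z_0$, so that $Z_0\otimes I_k=\sum_l\zeta_lS_l$. Take $K_1=[\zeta_1I_m\ \ \zeta_2I_m\ \cdots]$ and $K_2=0$. Then $K_1C=\Omega(Z_0\otimes I_k)$. Hence $WK_1C=0$, and the core gain is $Z_0\otimes I_k$. Also $\lambda\|K\|_1\le1/(2c_0)$. Lemma 5 with $\epsilon=1/(2c_0)$ gives $K\in\mathcal K(a,b)$ and $F(K)\le1$.

*No case.* Assume both properties of Lemma 6, and suppose that some policy has $F(K)\le\alpha$. All bounds $\mathrm{poly}(d)$ below are independent of the choice of $k$. For $Z=E\tilde K$, Lemma 5 gives
$$J_T^{(k)}(Z)\le\alpha,\qquad \|Z\|_F^2\le\alpha c_0dk,\qquad \|K\|_1\le\alpha/\lambda=m\,\mathrm{poly}(d).$$
Moreover, $K_1C=\Omega Z+\Xi$ with $\Xi=W\tilde K-\eta K_2$. For small $\eta$,
$$\|\Xi\|_F\le\sqrt{\alpha\eta}+\eta\alpha/\lambda\le1 .$$

*Step 1: $Z$ is close to $\mathcal S_k$ in nuclear norm.* Let $U\perp\mathcal S_k$ with $\|U\|\le1$. By property 1,
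$$\Big|\langle U,Z\rangle-\frac1m\sum_i\omega_i^TUZ^T\omega_i\Big|\le\frac{\|U\|_F\|Z\|_F}{k}\le\mathrm{poly}(d).$$
The exceptional indices of property 2 contribute at most $(3k^3/m)\,dk\,\|Z\|\le\mathrm{poly}(d)$ to the average. For the other indices, substitute
$$Z^T\omega_i=\sum_{l,j}(K_1)_{i,(l,j)}S_l^T\omega_j-\xi_i,$$
where $\xi_i^T$ is row $i$ of $\Xi$. These indices contribute at most $2k^{3/4}\|K\|_1/m+\sqrt{dk}$. Thus
$$|\langle U,Z\rangle|\le\mathrm{poly}(d)\,k^{3/4}.\tag{6}$$

Write $Z=Z_0\otimes I_k+X$ with $Z_0\in\mathcal S$ and $X\perp\mathcal S_k$. Then $\|Z_0\|_F^2\le\alpha c_0d$.

For an arbitrary $U$ with $\|U\|\le1$, let $U_0\otimes I_k$ be its projection onto $\mathcal S_k$. Since $k\|U_0\|_F^2\le\|U\|_F^2\le dk$, we have $\|U-U_0\otimes I_k\|\le1+\sqrt d$. Also $\langle U,X\rangle=\langle U-U_0\otimes I_k,Z\rangle$. By (6) and duality,
$$\|X\|_*\le\mathrm{poly}(d)\,k^{3/4}.$$

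*Step 2: such an error changes the lower bound on the cost only slightly.* Split the singular value decomposition of $X$ as $X_1+X_2$, with
$$\|X_1\|\le k^{-1/8},\qquad \operatorname{rank}X_2\le\mathrm{poly}(d)\,k^{7/8}.$$
Let $Z'=Z_0\otimes I_k+X_1$, with closed loop $M'$. Let $P$ be the orthogonal projector onto
$$\{z:\ X_2(M')^tz=0\text{ for }0\le t<T\}.$$
This subspace has codimension $\nu\le T\operatorname{rank}X_2$. From any initial state in it, $Z$ and $Z'$ generate the same states and inputs for $T$ steps.

Let $\mathcal O(Z)$ map an initial state to its first $T$ states and inputs, weighted by $\bar Q^{1/2}\otimes I_k$ and $\bar R^{1/2}\otimes I_k$. Then
$$\|\mathcal O(Z)\|_F^2=kJ_T^{(k)}(Z),\qquad \mathcal O(Z)P=\mathcal O(Z')P .$$
Since $T$ is constant,
$$\|\mathcal O(Z')-\mathcal O(Z_0\otimes I_k)\|\le\mathrm{poly}(d)\,k^{-1/8}.$$
The matrix $\mathcal O(Z_0\otimes I_k)$ has squared Frobenius norm $kJ_T(Z_0)$ and squared operator norm at most $J_T(Z_0)$. For $k$ large enough that $\nu<k$, this gives
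$$\|\mathcal O(Z_0\otimes I_k)P\|_F^2\ge(k-\nu)J_T(Z_0)\ge(k-\nu)\alpha_1 .$$
Combining these estimates,
$$\sqrt\alpha\ \ge\ \frac{\|\mathcal O(Z)P\|_F}{\sqrt k}\ \ge\ \sqrt{(1-\nu/k)\,\alpha_1}-\mathrm{poly}(d)\,k^{-1/8}.$$
Here $\nu/k\le\mathrm{poly}(d)\,k^{-1/8}$. Since $\alpha_1>\alpha$, this is a contradiction when $k$ is a large enough fixed power of $d$.

The reduction thus always maps Yes instances to Yes instances. It maps No instances to No instances with probability at least $2/3$. ∎

### C.4 Proof of Theorem 3

The cost cannot enforce constraints here, since the No case concerns stability alone. We use the entrywise bounds instead, and detect instability with a trace.

**A polynomial test.** Take $D(s)$ from Lemma 4, with $d_{11}>1$. Fix an even $t_0$ with $d_{11}^{t_0}\ge6$. Let $\mu=(d_{11}+d_{22})/2$. Stability of $D(1)$ gives $|\mu|<1$. For $q\ge2t_0$ divisible by four, define
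$$p(\zeta)=\zeta^{t_0}+\Big(\frac{\zeta-\mu}2\Big)^q .$$
On the unit disk, $|p|\le2$. Hence every stable $n\times n$ matrix $M$ satisfies
$$|\operatorname{Tr}p(M)|\le2n.\tag{7}$$

We have $(D(s)-\mu I)^2=(\beta_0-\beta s^2)I$, where $\beta_0=(d_{11}-d_{22})^2/4$ and $\beta=-d_{12}d_{21}>0$. With $y=|\beta_0-\beta s^2|/4$, it follows that
$$\psi(s):=\operatorname{Tr}p(D(s))=\operatorname{Tr}D(s)^{t_0}+2y^{q/2}.$$
The first term is an even polynomial of degree at most $t_0$, with value at least $6$ at zero.

There is a constant $\Delta_0\ge1$ such that $|s|\ge\Delta_0$ implies $y\ge(s/\Delta_0)^2$ and $|\operatorname{Tr}D(s)^{t_0}|\le y^{t_0}$. For these $s$,
$$\psi(s)\ge y^{q/2}\ge(s/\Delta_0)^q .$$
For $|s|\le\Delta_0$, we have $\psi(s)\ge\operatorname{Tr}D(s)^{t_0}\ge6-\Delta_1s^2$ for a constant $\Delta_1$.

So the hypotheses on $\psi$ in Lemma 7 hold with $\psi_0=6$ and $\Delta=\max\{6,\Delta_0,\Delta_1\}$, which does not depend on $q$. Apply Lemma 3 with $\gamma=1/(2\Delta^3)$, and fix an admissible $q\ge q_0$. In the No case,
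$$\sum_i\psi(s_i)\ge5N\qquad\text{for all }s\in L.\tag{8}$$

**The instance.** Let $k$ be a sufficiently large fixed power of $N$, and let $n=2Nk$. For $s\in\mathbf R^N$, put
$$M(s)=\operatorname{diag}\big(D(s_1),\dots,D(s_N)\big)\otimes I_k .$$
The core has $\bar A=M(0)$ and $\bar B=\bar Q=\bar R=I$. Let $\Pi$ be the orthogonal projector onto $L$, and now set $S_l=M(\Pi e_l)-M(0)$ for $l\in[N]$. These matrices have norm $O(1)$.

Let $\omega_1,\dots,\omega_{m_0}\in\{\pm1\}^n$ be a four-wise independent sample space. The wiring has one input for each pair $(l,j)$. Its row of $C$ is $\omega_j^TS_l$, its column of $E$ is $\omega_j/m_0$, and $W=0$. A diagonal policy with entries $\kappa_{lj}\in[-1,1]$ has core gain
$$Z=\sum_lX_lS_l,\qquad X_l=\frac1{m_0}\sum_j\kappa_{lj}\,\omega_j\omega_j^T .$$

*Yes case.* For a sign vector $s\in L$, set $\kappa_{lj}=s_l$. Then $X_l=s_lI$, and the closed loop of the core is $M(s)$. Lemmas 4 and 5 give $K\in\mathcal K(a,b)$ for a sufficiently small inverse polynomial $\eta$.

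*No case.* Every diagonal entry of $X_l$ equals $\bar\kappa_l=m_0^{-1}\sum_j\kappa_{lj}$. By four-wise independence, the functions $j\mapsto\omega_j(i)\omega_j(i')$ for $i<i'$ are orthonormal under the uniform measure. Bessel's inequality gives
$$\|X_l-\bar\kappa_lI\|_F^2\le2 .$$
The closed loop of the core is therefore $M=M(s)+X$, where
$$s=\Pi\bar\kappa\in L,\qquad \|s\|\le\sqrt N,\qquad \|X\|_F=O(N).$$
Since $p$ has constant degree, $\|p(M)-p(M(s))\|_F\le\mathrm{poly}(N)$, independently of $k$. By (8), for large enough $k$,
$$\operatorname{Tr}p(M)\ge5Nk-\sqrt{2Nk}\,\mathrm{poly}(N)>4Nk=2n .$$
By (7), $M$ is unstable, and by Lemma 5 so is $K$. ∎
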